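\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\reals}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\gr}{\mathbb{G}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\id}{\mathit{id}}
\newcommand{\FDP}{\mathit{FDP}}
\newcommand{\eqd}{\stackrel{d}{=}}

\title{A short proof of multi-resolution\\ false discovery exceedance control}
\author{Claude}
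\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hemerik (2025) extended the maxT procedure to a method that returns a threshold $q$ such that, with probability at least $1-\alpha$, the False Discovery Proportion (FDP) is at most $\gamma$ at every threshold $t\geq q$. The known proof compares two oracle thresholds, through a case analysis that needs an assumption excluding ties. This paper gives a self-contained proof in two short steps. Each transformation of the data is assigned a nonnegative curve. A one-line computation shows that beyond $q$, a fraction at least $1-\alpha$ of these curves are bounded by $\gamma$ times the curve of the original data. The method can therefore only fail if the original curve outranks all of those, and by symmetry this has probability at most $\alpha$. The argument has no oracle thresholds and no case analysis. It also allows ties, so that the theorem extends to discrete data.
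\\
\\
\emph{keywords:} False discovery exceedance; Group invariance; Partial order; Permutation; Simultaneous inference
\end{abstract}

\section{Introduction}

When many hypotheses are tested, a natural measure of error is the \emph{False Discovery Proportion} (FDP), the share of the rejections that are incorrect. A procedure controls the \emph{False Discovery eXceedance} (FDX) if the chance that its FDP exceeds a given $\gamma\in[0,1)$ is no more than a given $\alpha\in(0,1)$ \citep{korn2004,lehmann2005,romano2007}. For $\gamma=0$ this is familywise error rate control, for which the standard resampling method is maxT \citep{westfall1993}.

\citet{hemerik2025} extends maxT to $\gamma>0$. The main result of that paper, its Theorem 3.1, says that the FDP bound $\gamma$ holds jointly for the threshold of the procedure and all higher thresholds. This property is called \emph{multi-resolution} FDX control.

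\subsection{Open challenges}

The validity of maxT has a very short explanation: a false rejection can only occur if the original data rank near the top among their transformed versions. The simultaneous FDP bounds of \citet{hemerik2019} rest on a similar ranking, which is defined by a family of envelopes fixed in advance. In the method of \citet{hemerik2025}, however, every transformed dataset is compared with the rejection counts of the \emph{original} data. The original data thus play a special role, and symmetry cannot be applied directly.

The proof in \citet{hemerik2025}, the only one known to us, deals with this in four steps. It introduces two further families of suprema, $s_g'$ and $s_g^*$, and their quantiles $q'$ and $q^*$, which depend on the unknown set of true hypotheses. It shows that $q^*$ is a valid threshold, and then that $q^*\leq q'\leq q$ on an event of probability at least $1-\alpha$. This comparison treats $s_g^*>q^*$ and $s_g^*=q^*$ separately. The second case is split again, according to whether $g$ is the identity, and is settled by studying the counting functions just to the left of $q^*$. That last argument requires that inequivalent transformations never give tied statistics.

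\subsection{Contributions of this paper}

We show that the theorem follows from a direct ranking argument, as for maxT. The objects that we rank are curves $e_g$, one for each transformation $g$. The central observation is that
$$ e_g(t)\leq \gamma\, e_{\id}(t)\qquad\text{for all } t\geq s_g, $$
where the $s_g$ are the numbers of which $q$ is a quantile. Since $\gamma<1$, this gives the \emph{strict} inequality $e_g(t)<e_{\id}(t)$ wherever $e_{\id}(t)>0$, and that is exactly where the FDP exceeds $\gamma$. Hence no boundary case arises. The auxiliary suprema, the oracle thresholds and the assumption on ties all become unnecessary. The proof invokes no outside result, not even the validity of the permutation test.

Several ingredients are not new. Conditioning on the statistics of the false hypotheses is a device from \citet{lehmann2005}, which is also used by \citet{romano2007} and \citet{hemerik2025}. The expression whose positive part is $e_g$ comes from Step 2 of Hemerik's proof, where $s_g^*$ is defined as the supremum of the set on which it is positive. Averaging over the group is the classical argument of \citet{hoeffding1952}; see also \citet{hemerik2018}. Partial orders have been used in rank tests by \citet{rosenbaum1991}, and lexicographic rankings of curves in Monte Carlo tests by \citet{myllymaki2017}. What we add is the inequality above, together with an order that turns it into a proof.

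Section \ref{secsetting} fixes the setting. Section \ref{secsingle} states the main theorem, and Section \ref{secseq} its counterpart for the sequential method. Section \ref{secdisc} discusses the role of the invariance assumption. The proofs are in Appendix \ref{appproofs}.

\section{Setting and notation} \label{secsetting}

The setting is that of \citet{hemerik2025}. We observe data $X$ and test hypotheses $\Hy_1,\dots,\Hy_m$ with real-valued statistics $T_1(X),\dots,T_m(X)$. The indices of the true hypotheses form a nonempty set $\N$, and the other indices form the set $\F$. The constants $\alpha\in(0,1)$ and $\gamma\in[0,1)$ are fixed. We write $a\vee b=\max\{a,b\}$ and $[a]_+=a\vee 0$.

\subsection{Invariance assumption}

Let $\gr$ be a finite group of transformations of the sample space, with identity $\id$. Put
$$ Y_g=\big(T_i(gX)\big)_{i\in\N}\quad (g\in\gr),\qquad Z=\big(T_i(X)\big)_{i\in\F}. $$
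We assume that given $Z$, the joint law of the $Y_g$ does not change when $X$ is transformed. This is Assumption 2.2 of \citet{hemerik2025}. Written out, it reads as follows.

\begin{assumption} \label{assinv}
For every $h\in\gr$, $\ \big(Z,(Y_{gh})_{g\in\gr}\big)\eqd\big(Z,(Y_g)_{g\in\gr}\big)$.
\end{assumption}

\subsection{Equivalence classes of transformations}

\citet[Assumption 2.3]{hemerik2025} additionally supposes that $\gr$ splits into finitely many classes of equal size, such that almost surely the statistics agree within classes and have no ties between classes. The method is then run on a set $\G\ni\id$ of class representatives. Using $\gr$ instead of $\G$ repeats each vector of statistics equally often, which almost surely leaves all quantiles below unchanged. We therefore work with $\gr$ and do not make this additional assumption; when it does hold, our results are also results about $\G$.\footnote{The assumption could be read as allowing infinite classes, and that case is covered too. Almost surely $Y_g=Y_{g'}$ exactly when $g$ and $g'$ share a class, so by Assumption \ref{assinv} right multiplication by $h$ permutes the classes. Hence $(Y_{gh})_{g\in\G}$ is almost surely a rearrangement of $(Y_g)_{g\in\G}$. The proofs use the group structure only through this fact, so they apply with $\G$ in place of $\gr$.}

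\subsection{Rejection sets and FDP}

For a threshold $t$ and a point $x$ of the sample space, let
$$ \R(t,x)=\{i: T_i(x)>t\},\qquad R(t,x)=|\R(t,x)|,\qquad V(t,x)=|\N\cap\R(t,x)|. $$
We drop the second argument when it is $X$. Further, let
$$ \FDP(t)=\frac{V(t)}{R(t)\vee 1},\qquad S(t)=R(t)-V(t). $$
Thus $S(t)$ counts the correct rejections, and it is determined by $Z$. As functions of $t$, all these counts are right-continuous step functions.

\section{Single-step procedure} \label{secsingle}

For $g\in\gr$, define
\begin{equation} \label{eqsg}
s_g=\sup\Big\{t\in\reals: \frac{R(t,gX)}{R(t)\vee 1}>\gamma\Big\}.
\end{equation}
The threshold $q$ of the single-step procedure is the $(1-\alpha)$-quantile of these $|\gr|$ real numbers, that is, the $\lceil(1-\alpha)|\gr|\rceil$-th smallest.

The ratio in \eqref{eqsg} is right-continuous, so it is at most $\gamma$ for all $t\geq s_g$. For such $t$ we get $R(t,gX)\leq\gamma R(t)$; this includes the situation $R(t)=0$, since a count that is at most $\gamma$ is zero. As $V(t,gX)\leq R(t,gX)$, it follows that
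\begin{equation} \label{eqprop}
\text{for at least $(1-\alpha)|\gr|$ elements $g\in\gr$:}\qquad V(t,gX)\leq\gamma R(t)\ \text{ for all } t\geq q.
\end{equation}
Nothing else about $q$ will be needed.

The idea behind the theorem is as follows. The amount by which the false discoveries exceed their allowance is $[V(t)-\gamma R(t)]_+$. We compute this excess for every $g$, transforming the statistics of the true hypotheses and keeping those of the false hypotheses fixed. In the resulting family of curves, the identity no longer has a special role. Beyond $q$, each $g$ in \eqref{eqprop} has at most $\gamma$ times the excess of the identity. So if the identity has any excess there, it outranks all these $g$, which is unlikely.

\begin{theorem} \label{thmmain}
Under Assumption \ref{assinv},
$$ \pr\big\{\forall t\geq q: \FDP(t)\leq\gamma\big\}\geq 1-\alpha. $$
In particular, $\pr\{\FDP(q)\leq\gamma\}\geq 1-\alpha$.
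\end{theorem}

\begin{remark}
This is Theorem 3.1 of \citet{hemerik2025}, without the condition on ties. For discrete data, the procedure based on the full group is therefore valid as it stands, with no need for tie-breaking.
\end{remark}

\section{Sequential method} \label{secseq}

The sequential method of \citet{hemerik2025} recomputes the threshold after leaving hypotheses out of the resampled counts. For $\I\subseteq\{1,\dots,m\}$, define $q^{\I}$ in the same way as $q$, but with $|\I\cap\R(t,gX)|$ as the numerator in \eqref{eqsg}. Here $\sup\emptyset=-\infty$, and the threshold $-\infty$ rejects everything, as does every sufficiently low real threshold. Starting from $q_0=q$, set for $i\geq1$
$$ \K_i=\big\{\I: \I^c\subseteq\R(q_{i-1}),\ |\I^c|=\lceil(1-\gamma)R(q_{i-1})\rceil\big\},\qquad q_i=\max_{\I\in\K_i}q^{\I}. $$

If $\I\supseteq\N$, the new numerator is still at least $V(t,gX)$, so that $q^{\I}$ also has property \eqref{eqprop}. For this reason the same proof covers all steps of the method at once.

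\begin{theorem} \label{thmseq}
Under Assumption \ref{assinv},
$$ \pr\big\{\forall i\geq 0\ \forall t\geq q_i: \FDP(t)\leq\gamma\big\}\geq 1-\alpha. $$
\end{theorem}

The iteration may thus be stopped at any step, chosen with or without looking at the data. This gives the error guarantee in Theorem 4.1 of \citet{hemerik2025}, again with ties allowed. That theorem also states that the sequence $(q_i)$ is nonincreasing and eventually constant, which we neither use nor reprove.

\section{Discussion} \label{secdisc}

Multi-resolution FDX control follows from a ranking of the transformed datasets, and the only assumption it needs is conditional invariance. On the basis of simulations, \citet[Section 2.1]{hemerik2025} suggests that the conditioning on $Z$ might be superfluous, or else might be relaxed considerably. The following example rules out the first possibility. It borrows the two-element group from Hemerik's example on monotonicity. For an oracle version of the Romano--Wolf method, \citet{delattre2015} give numerical evidence of a related failure under dependence.

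\begin{example}[The conditioning cannot be dropped]
Take $\alpha=\gamma=1/2$, $T_i(x)=x_i$ and $\gr=\{\id,g\}$ with $gx=-x$. Let $X$ be equally likely to be
$$ x=(6,-3,-4,-5,1,2)\qquad\text{or}\qquad x'=(-6,3,4,5,7,8), $$
and let $\Hy_i$ state that $X_i$ is symmetric about $0$. Then $\N=\{1,2,3,4\}$, there are no ties, and Assumption \ref{assinv} holds once $Z$ is deleted from both sides. We have $q=\min\{s_{\id},s_g\}$ and $s_{\id}=\max_i X_i$.

If $X=x$, the ratio in \eqref{eqsg} for $g$ equals $1$ on $[4,5)$ and $0$ on $[5,\infty)$. So $q=5$ and $\FDP(q)=1$. If $X=x'$, the ratio equals $3/5$ on $[-5,-4)$ and is at most $1/2$ on $[-4,\infty)$. So $q=-4$ and $\FDP(q)=3/5$. Hence $\pr\{\FDP(q)>\gamma\}=1$.
\end{example}

The dependence in this example is artificial. It remains open which natural forms of dependence between the statistics of true and false hypotheses preserve finite-sample validity.

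\appendix

\section{Proofs of results} \label{appproofs}

\subsection{Proof of Theorem \ref{thmmain}}

\begin{proof}
For $g\in\gr$ and $t\in\reals$, let
$$ e_g(t)=\big[(1-\gamma)V(t,gX)-\gamma S(t)\big]_+,\qquad\text{so that}\qquad e_{\id}(t)=\big[V(t)-\gamma R(t)\big]_+. $$
Write $g\prec h$ if there is a $t$ with $e_g(t)<e_h(t)$ and $e_g\leq e_h$ on $[t,\infty)$. This is a strict partial order: it is clearly irreflexive, and for transitivity one takes the larger of the two values of $t$. Let
$$ \A=\Big\{h\in\gr: |\{g\in\gr: g\prec h\}|\geq(1-\alpha)|\gr|\Big\}. $$

\medskip\noindent
\emph{Step 1: $\pr(\id\in\A)\leq\alpha$.}
If $\A$ is nonempty, it has a minimal element. This element has at least $(1-\alpha)|\gr|$ predecessors, none of them in $\A$. So always $|\A|\leq\alpha|\gr|$. Each $e_g$ is the same function of $(Z,Y_g)$, and $\gr h=\gr$, so replacing $(Y_g)_g$ by $(Y_{gh})_g$ turns the event $\{\id\in\A\}$ into $\{h\in\A\}$. By Assumption \ref{assinv} these events are equally likely. Averaging over $h$ gives $\pr(\id\in\A)=\mathbb{E}|\A|/|\gr|\leq\alpha$.

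\medskip\noindent
\emph{Step 2: if $\FDP(t_0)>\gamma$ for some $t_0\geq q$, then $\id\in\A$.}
For every $g$ as in \eqref{eqprop} and every $t\geq t_0$,
$$ e_g(t)\leq\big[(1-\gamma)\gamma R(t)-\gamma S(t)\big]_+=\gamma\big[V(t)-\gamma R(t)\big]_+=\gamma\, e_{\id}(t). $$
Since $\gamma<1$ and $e_{\id}(t_0)>0$, this shows that $g\prec\id$. There are at least $(1-\alpha)|\gr|$ such $g$, so $\id\in\A$. Together with Step 1, this proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thmseq}}

\begin{proof}
Call a threshold $u$ \emph{safe} if $\FDP(t)\leq\gamma$ for all $t\geq u$. Suppose that $\id\notin\A$, which by Step 1 has probability at least $1-\alpha$. Step 2 used only property \eqref{eqprop}, so $q^{\I}$ is safe for every $\I\supseteq\N$. In particular $q_0$ is safe. If $q_{i-1}$ is safe, then $\R(q_{i-1})$ contains at least $\lceil(1-\gamma)R(q_{i-1})\rceil$ elements of $\F$. Letting $\I^c$ consist of exactly that many of them gives an $\I\in\K_i$ with $\I\supseteq\N$. As $q_i\geq q^{\I}$, the threshold $q_i$ is safe as well, and the result follows by induction.
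\end{proof}

\end{document}
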